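# A Short Proof of the Complexity of Canonical Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract**—Bianchini, Fanelli, and Gori showed that their restarted canonical gradient descent (CGD-BP) solves a nonsingular linear system of dimension $n$ and given condition number $k$ to relative accuracy $\varepsilon$ in $\Theta(n^2k^2\log\frac{k}{\varepsilon})$ operations. We derive this theorem, in exact arithmetic and for $\varepsilon\le 1/2$, from the expansion of one square. The remainder of each step is nonnegative, so the error cannot fall too fast, and this in turn keeps the remainder small. No differential equation, Taylor formula, or inner stopping test is needed, and both sides of the $\Theta$ estimate come out together. One further inequality improves the original bound on the number of restarts. We also shorten the proof of the consistency theorem for error functions with bounded Hessian and gradient bounded away from zero above the target level.

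**Index Terms**—Computational complexity, linear and nonlinear systems, canonical gradient descent, condition number.

## 1 INTRODUCTION

Gradient descent on the squared residual is among the oldest ways of solving a system of equations. For a fixed step size its analysis is classical. The linear case is Landweber's iteration [1], and Polyak [2] obtained linear convergence for smooth functions whose squared gradient dominates the error. Karimi, Nutini, and Schmidt [3], [4] have stressed the simplicity of Polyak's argument, notably for least squares.

Another family of methods divides the gradient by its squared norm, so that one prescribes the decrease of the error instead of the step size. In continuous time this produces terminal attractors [5], [6], whose optimal schedules were recently studied in [7]. In discrete time the family includes Polyak's step size (see [8]) and the minimal error method (see [9], Section 2.5.1).

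Bianchini, Fanelli, and Gori [10] introduced two algorithms of this kind. CGD keeps the prescribed decrease constant, whereas CGD-BP resets it periodically. Their main theorem says that CGD-BP solves a nonsingular linear system with known condition number in $\Theta(n^2k^2\log\frac{k}{\varepsilon})$ operations. Their proof, the only one we know for this algorithm, passes through seven statements, beginning with the consistency of an Euler scheme. The difficulty is that a step with constant prescribed decrease becomes dangerously long when the error is small. In [10], this is handled by confining the analysis to a region where the error exceeds a threshold.

In this paper, we observe that for linear systems the difficulty never arises. A step cannot gain more than was prescribed, so at least a quarter of the error survives each stage of CGD-BP. It follows that every step gains at least three quarters of what was prescribed. This is the whole argument. It is contained in Lemma 3.1 and Theorem 3.2, which can be read independently of our other results.

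Section 2 recalls the method and treats general error functions. Section 3 deals with linear systems and contains the main theorem. Section 4 gives a conditional bound for quadratic systems, Section 5 compares our proof with earlier ones, and Section 6 concludes. The proofs are in the Appendix.

## 2 CANONICAL GRADIENT DESCENT

Throughout, vector norms are Euclidean, matrix norms are the induced ones, and arithmetic is exact. To a system $F(x)=0$ on $\mathbb R^n$ we attach the error $E(x)=\|F(x)\|^2$. The *canonical step with decrement* $h>0$ is

$$x_{i+1}=x_i+d_i,\qquad d_i\doteq-h\,\frac{\nabla E(x_i)}{\|\nabla E(x_i)\|^2}. \tag{1}$$

We write $E_i\doteq E(x_i)$. Since $\nabla E(x_i)^Td_i=-h$, the step lowers the error by $h$ to first order.

In [10], the decrement is $h=\tau\eta$, and (1) is Euler's scheme with time step $\tau$ for the flow $\dot x=-\eta\nabla E/\|\nabla E\|^2$. The error prescribed by this flow is $\max\{E_0-\eta t,0\}$, which vanishes at time $\sigma\doteq E_0/\eta$. The next statement contains [10, Theorem 2.1 and Corollary 2.1], without their additional hypothesis $\tau\le\varepsilon_a/\eta$.

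**Theorem 2.1 (Consistency).** *Let $E\ge0$ be of class $C^2$ on $\mathbb R^n$, with Hessian of norm at most $H>0$. Let $0<\varepsilon_a<E_0$, and suppose that $\|\nabla E(x_i)\|\ge\varepsilon_s>0$ whenever $E_i>\varepsilon_a$. Run (1) with $h=\tau\eta$ until $E_i\le\varepsilon_a$, where*

$$0<\tau\le\tau^*\doteq 2\sigma\,\frac{\varepsilon_s^2\varepsilon_a}{HE_0^2}.$$

*Then every iterate, including the last, satisfies*

$$\bigl|E_i-\max\{E_0-\eta i\tau,0\}\bigr|\le\varepsilon_a ,$$

*and the run ends within $\lceil\sigma/\tau\rceil$ steps. For $\tau=\tau^*$ this number is $\lceil HE_0^2/(2\varepsilon_s^2\varepsilon_a)\rceil$.*

**Proof.** Given in the Appendix. □

## 3 THE CASE OF LINEAR SYSTEMS

Let $A\in\mathbb R^{n\times n}$ be nonsingular, let $b\neq0$, and put

$$E(x)=\|Ax-b\|^2,\qquad \hat x=A^{-1}b,\qquad k=\|A\|\,\|A^{-1}\|.$$

The error index of [10] is a constant multiple of $E$. The constant does not affect the iterates, because all decrements below are proportional to the error. We regard $k$ as part of the input and do not count the cost of finding it. Any known upper bound may replace $k$ in the algorithms and in their guarantees.

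From $\|x-\hat x\|\le\|A^{-1}\|\,\|Ax-b\|$ and $\|b\|\le\|A\|\,\|\hat x\|$ we get the usual estimate

$$\frac{\|x-\hat x\|}{\|\hat x\|}\le k\sqrt{\frac{E(x)}{E(0)}}. \tag{2}$$

The following lemma is our only tool.

**Lemma 3.1.** *If $E_i>0$, then step (1) is defined and*

$$E_i-h\;\le\;E_{i+1}\;\le\;E_i-h+\frac{k^2h^2}{4E_i}. \tag{3}$$

**Proof.** Given in the Appendix. □

We first apply it to the algorithm without restarts, CGD, and recover [10, Theorems 3.1 and 3.2].

**Theorem 3.1.** *Let $0<\rho<2$, $E_0>0$, and let $N\ge k^2/\rho^2$ be an integer. Then $N$ steps of (1) with $h=E_0/N$ give $E_N\le\rho E_0/2$. In particular, for $x_0=0$ and $0<\varepsilon<1$, taking $N=\lceil k^6/(4\varepsilon^4)\rceil$ gives $\|x_N-\hat x\|\le\varepsilon\|\hat x\|$.*

**Proof.** Given in the Appendix. □

### 3.1 Boosting Precision

CGD-BP works in *stages*. A stage consists of $3k^2$ steps whose equal decrements add up to three quarters of the error at its start. This is the stage analyzed in [10, Corollary 3.1 and (9)]. We round its length up to an integer.

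**Algorithm 1:** CGD-BP

**Input:** $A$, $b$, $k$, and a ratio $0<\rho<1$.

**Output:** A vector $x$ with $E(x)\le\rho E(0)$.

```
begin
   x ← 0;  m ← ⌈3k²⌉;
   while E(x) > ρ E(0) do
   begin
      h ← 3E(x)/(4m);
      repeat m times:  x ← x − h ∇E(x)/‖∇E(x)‖²;
   end
   return x;
end
```

**Theorem 3.2 (Main theorem).** *All steps of Algorithm 1 are defined, and each stage multiplies $E$ by a factor between $1/4$ and $7/16$. If $0<\varepsilon<1$ and $\rho=\varepsilon^2/k^2$, the output satisfies $\|x-\hat x\|\le\varepsilon\|\hat x\|$, and the number $s$ of stages satisfies*

$$\log_2\frac{k}{\varepsilon}\;\le\; s\;\le\;\Bigl\lceil2\log_2\frac{k}{\varepsilon}\Bigr\rceil. \tag{4}$$

*Hence, for $\varepsilon\le1/2$ and $A$ stored as a dense matrix, the algorithm performs*

$$\Theta\Bigl(n^2k^2\log\frac{k}{\varepsilon}\Bigr)$$

*arithmetic operations on every input, with absolute implied constants.*

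**Proof.** Given in the Appendix. □

Summing the remainders in (3) more carefully gives the explicit bound of [10, Theorem 3.3], and in fact a better one.

**Corollary 3.1.** *In the setting of (4), if $\varepsilon<k/\sqrt2$, then*

$$s\le\Bigl\lceil\frac43\log_2\frac{k}{\varepsilon}\Bigr\rceil\le2\Bigl\lceil\log_2\frac{k}{\sqrt2\,\varepsilon}\Bigr\rceil .$$

**Proof.** Given in the Appendix. □

The condition $\varepsilon<k/\sqrt2$ only says that the last expression is positive. It is necessary, since $x=0$ has relative error 1.

**Remark 3.1 (Other decrements).** The listing of CGD-BP in [10] writes the inner update differently from the recursion used in the proofs there, which we have followed. The choice matters little. If $h=E_i/m$ is recomputed at every step, (3) gives

$$1-\frac1m\le\frac{E_{i+1}}{E_i}\le1-\frac{11}{12m}.$$

Since $m\ge3$, a stage then has a factor between $8/27>1/4$ and $e^{-11/12}<7/16$, so Theorem 3.2 holds unchanged. If $h$ is $1/m$ of the error at the start of the stage, Theorem 3.1 with $\rho=1/\sqrt3$ bounds the factor by $1/(2\sqrt3)$, so the upper bounds persist.

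**Remark 3.2 (The logarithm).** The abstract of [10] has $\log\frac1\varepsilon$ where its body has $\log\frac k\varepsilon$. The first form is correct when $\varepsilon$ bounds the relative residual $\|Ax-b\|/\|b\|$: take $\rho=\varepsilon^2$ and use the same stage factors. For the relative error of the solution, $O(k^2\log\frac1\varepsilon)$ steps suffice with the decrement $h=2E_i$. This is the classical minimal error method, for which $(x_i-\hat x)^Td_i=-\|d_i\|^2$ and hence

$$\|x_{i+1}-\hat x\|^2=\|x_i-\hat x\|^2-\frac{E_i^2}{\|A^T(Ax_i-b)\|^2}\le\Bigl(1-\frac1{k^2}\Bigr)\|x_i-\hat x\|^2.$$

For Algorithm 1 itself, the $k$ inside the logarithm cannot be removed by stopping earlier.

**Proposition 3.1.** *Let $k\ge8$, $A=\operatorname{diag}(1,k)$, and $b=(1,k)^T$. During the first $\lfloor\log_2(k/\sqrt2)\rfloor$ stages of Algorithm 1, every iterate has relative error greater than $1/2$.*

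**Proof.** Given in the Appendix. □

## 4 QUADRATIC SYSTEMS

For quadratic $F$, the step counts in [10] are approximate, since the Jacobian $J$ is frozen at the start of each stage. The remainder of a step now has no definite sign, so we keep a stopping test. This gives a rigorous bound under explicit assumptions.

**Theorem 4.1.** *Let $F$ be quadratic or, more generally, of class $C^2$. Suppose that, on a convex set $\Omega$, the Hessian of $E$ has norm at most $H>0$ and $J$ is invertible with $\|J^{-1}\|\le\beta$. Put $\kappa\doteq H\beta^2/2$. From a point of $\Omega$ with positive error, run the stages of Algorithm 1 with $\kappa$ in place of $k^2$, ending each one as soon as it has halved the error. If the iterates stay in $\Omega$, then for $0<\rho<1$ the error falls to at most $\rho$ times its initial value within $\lceil3\kappa\rceil\lceil\log_2\frac1\rho\rceil$ steps.*

**Proof.** Given in the Appendix. □

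For linear $F$, one may take $H=2\|A\|^2$ and $\beta=\|A^{-1}\|$, so that $\kappa=k^2$.

## 5 COMPARISON WITH EARLIER PROOFS

Table 1 compares the two proofs of the main theorem. The algorithm and the idea of restarting belong to [10], and the two norm estimates in our proof of Lemma 3.1 also occur there.

TABLE 1
Ingredients of the Two Proofs

| | Proof in [10] | Present proof |
|---|---|---|
| Statements used | Three theorems, two corollaries, two lemmas | Lemma 3.1, (2), Theorem 3.2 |
| Tools | Continuous flow, convergence of Euler's method, Taylor's formula | Expansion of a square |
| Auxiliary parameters | $\eta,\sigma,\tau,H,\varepsilon_a,\varepsilon_e,\varepsilon_s$ | $h$ |
| Small errors within a stage | Excluded by a domain and a terminal condition | Shown not to occur |
| Lower bound on the number of stages | Not derived | Comes from the same inequality |

The closest other argument is Polyak's [2], [3]. The right inequality in (3) is his one-step estimate, written for the canonical step. His theorem for fixed step sizes does not cover CGD-BP. Here the multiplier $h/\|\nabla E\|^2$ of the gradient varies, and it can be $8k^2$ times smaller than the usual $1/H$, so a rate based on the smallest multiplier would give $k^4$ in place of $k^2$. His one-step estimate is useful only while $E_i$ is at least of order $k^2h$. Our contribution is to notice that the left inequality in (3) guarantees this for free.

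The simplification therefore concerns the theorem on CGD-BP. If one only wants some algorithm with the same upper bound, the classical one-step arguments for Landweber's iteration or the minimal error method suffice, and we do not claim to shorten those. Our proof of Theorem 2.1 keeps the Taylor estimate of [10]. It removes the appeal to the convergence of Euler's method, and it derives the bound on the stopping time that is taken there from the terminal attraction hypothesis.

## 6 CONCLUSIONS

For nonsingular linear systems with a given condition number, the complexity of CGD-BP follows from one two-sided estimate, whose lower half controls the remainder in its upper half. The same estimate covers CGD and sharpens the count of restarts. The symbol $\Theta$ describes the cost of this algorithm and not that of the problem: conjugate gradients on the normal equations need a number of matrix-vector products that is only linear in $k$, up to the logarithm (see [11] for lower bounds).

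## APPENDIX

### Proof of Theorem 2.1

Put $\delta=\varepsilon_a/E_0<1$. The condition $\tau\le\tau^*$ reads $Hh/(2\varepsilon_s^2)\le\delta$. Each step taken has length at most $h/\varepsilon_s$, so Taylor's formula gives $|E_{i+1}-E_i+h|\le Hh^2/(2\varepsilon_s^2)\le\delta h$. Therefore

$$|E_i-(E_0-ih)|\le\delta\, ih .$$

If $ih\le E_0$, the right side is at most $\varepsilon_a$. If $ih\ge E_0$, then $0\le E_i\le E_0-(1-\delta)ih\le\varepsilon_a$. This proves the estimate in both cases, and shows that the run ends by step $\lceil E_0/h\rceil=\lceil\sigma/\tau\rceil$. □

### Proof of Lemma 3.1

Let $r=Ax_i-b\ne0$. Then $\|\nabla E(x_i)\|=2\|A^Tr\|\ge2\|r\|/\|A^{-1}\|>0$, so the step is defined. Since $2r^TAd_i=-h$,

$$E_{i+1}=\|r+Ad_i\|^2=E_i-h+\|Ad_i\|^2,\qquad \|Ad_i\|\le\frac{\|A\|\,h}{\|\nabla E(x_i)\|}\le\frac{kh}{2\|r\|}. \qquad\square$$

### Proof of Theorem 3.1

Put $\delta=\rho/2<1$ and $T=\delta E_0$, so that $k^2h/4\le\delta T$. By the left inequality in (3), $E_i\ge E_0-ih\ge h$ for $i<N$, and all steps are defined. If $E_i\le T$ for some $i<N$, the right inequality gives

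$$E_{i+1}\le E_i-h+\frac{Th}{E_i}=T-\frac{(T-E_i)(E_i-h)}{E_i}\le T,$$

and $E_N\le T$ follows by induction. Otherwise, every step lowers the error by at least $(1-\delta)h$, and again $E_N\le E_0-(1-\delta)Nh=T$. For the last assertion, take $\rho=2\varepsilon^2/k^2$ and apply (2). □

### Proof of Theorem 3.2

Number the iterates of one stage $x_0,\dots,x_m$. By the choice of $m$ and $h$, we have $mh=\frac34E_0$ and $k^2h\le\frac14E_0$. The left inequality in (3) gives, by induction on $i\le m$,

$$E_i\;\ge\;E_0-ih\;\ge\;\tfrac14E_0\;\ge\;k^2h\;>\;0. \tag{5}$$

Thus all steps are defined, and the right inequality in (3) yields $E_{i+1}\le E_i-\frac34h$. Hence

$$\tfrac14E_0\;\le\;E_m\;\le\;E_0-\tfrac34mh\;=\;\tfrac7{16}E_0 .$$

After $j$ stages, the ratio $E(x)/E(0)$ therefore lies between $4^{-j}$ and $2^{-j}$. The algorithm stops when this ratio is first at most $\varepsilon^2/k^2$, which gives (4), and the accuracy follows from (2). Finally, a stage has $\lceil3k^2\rceil$ steps, each made of two matrix-vector products and $O(n)$ further operations. □

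### Proof of Corollary 3.1

Sum (3) over one stage, using $E_i\ge E_0-ih$ from (5):

$$E_m\le\frac{E_0}4+\frac{k^2h}{4}\sum_{i=0}^{m-1}\frac{h}{E_0-ih}\le\frac{E_0}4+\frac{E_0}{16}\int_{E_0/4}^{E_0}\frac{du}{u}=\frac{4+\ln4}{16}\,E_0 .$$

The last coefficient is less than $0.34<2^{-3/2}$, so $s\le\lceil\frac43\log_2\frac k\varepsilon\rceil$. Now let $p=\lceil\log_2\frac{k}{\sqrt2\,\varepsilon}\rceil\ge1$. Then $\log_2\frac k\varepsilon\le p+\frac12\le\frac32p$, which gives the second inequality. □

### Proof of Proposition 3.1

Here $\hat x=(1,1)^T$. Write $Ax-b=(u,v)^T$, so that $u$ is also the first component of $x-\hat x$, and initially $u=-1$. A step replaces $u$ by $(1-\alpha)u$, where

$$\alpha=\frac{h}{2(u^2+k^2v^2)}.$$

Let $j=\lfloor\log_2(k/\sqrt2)\rfloor$. By (5), throughout the first $j$ stages the current error satisfies $E\ge4^{-j}k^2\ge2$ and $h\le3E/m$. If $|u|\le1$, then $v^2\ge E/2$, and so $0<\alpha\le3/(mk^2)<1$. By induction, $|u|\le1$ throughout, and each of the at most $jm$ steps lowers $|u|$ by at most $3/(mk^2)$. Thus

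$$|u|\ge1-\frac{3\log_2k}{k^2}\ge\frac{55}{64},$$

and the relative error is at least $55/(64\sqrt2)>1/2$. □

### Proof of Theorem 4.1

On $\Omega$ we have $\|\nabla E\|^2=4\|J^TF\|^2\ge4E/\beta^2$. Consider a stage with initial error $E_0$, so that $\kappa h\le E_0/4$. While $E_i>E_0/2$, Taylor's formula on the segment $[x_i,x_{i+1}]\subset\Omega$ gives

$$E_{i+1}\le E_i-h+\frac{Hh^2}{2\|\nabla E(x_i)\|^2}\le E_i-h+\frac{\kappa h^2}{4E_i}\le E_i-\frac78h .$$

After $m=\lceil3\kappa\rceil$ such steps, the error would be at most $(1-\frac78\cdot\frac34)E_0<E_0/2$. Each stage therefore halves the error within $m$ steps, and $\lceil\log_2\frac1\rho\rceil$ stages suffice. □
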